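\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Qual}{\texttt{Qual}}
\newcommand{\Score}{\texttt{Score}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mav}{\mathcal{M}_{\mathrm{AV}}}
\newcommand{\mflat}{\mathcal{M}_{\mathrm{flat}}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Update Selection with Semi-Strategic Experts:\\
A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
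Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io proposed an approval voting mechanism for selecting blockchain updates. Their main theorem states that, for semi-strategic experts with suitably bounded external rewards, its Price of Anarchy is at most $2$. We show that this statement is false: for every non-degenerate choice of parameters the ratio is unbounded, even for exact equilibria and without external rewards. We then give a short, self-contained proof of a corrected theorem. Under their bound on external rewards, and with ties broken in a fixed order, the optimal quality is at most twice that of the winner plus the weight of the experts who consider the winner bad but prefer it to an optimal proposal that they consider good. This inequality is tight, and gives the factor $2$ when there are no such experts. Finally, changing one payment restores the factor $2$ for all beliefs, provided that experts have no external rewards on proposals they consider bad.
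\end{abstract}

\section{Introduction}

A blockchain community that has to choose between software updates needs the advice of experts, and these experts have interests of their own. Amanatidis et al.~\cite{ABLM} address this problem with a mechanism $\mav$ that implements the proposal of largest weighted approval and pays each expert for having judged it correctly. Their experts are \emph{semi-strategic}: they misreport an opinion only if it strictly pays. The main result \cite[Theorem~3.8]{ABLM} asserts that, under a bound on external rewards, every approximate equilibrium selects a proposal with at least half the optimal quality. Here the quality of a proposal is the weight of the experts who believe that it succeeds with probability at least a threshold $T$.

The aim of this note is a simpler proof of that result. At its stated strength no proof exists, as the following example shows. Per unit of weight, let an expert who approves the winner gain $2$ if it succeeds and lose $1$ if it fails, and let an expert who rejects it gain $1$ if it fails. This is $\mav$ with $T=1/2$. There are two proposals, two experts and no external rewards:
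\begin{center}
\begin{tabular}{c|c|c|c}
 & weight & probabilities of success & approves\\ \hline
expert 1 & $1$ & $(1,\ 0)$ & proposal 1\\
expert 2 & $100$ & $(0,\ 0.6)$ & nothing
\end{tabular}
\end{center}
Proposal 1 wins. Expert 1 is honest and receives the largest possible payment. Expert 2 is sure to receive $1$. Her honest ballot would elect proposal 2 and bring her only $2\cdot 0.6-0.4=0.8$, and her other two ballots bring her $-1$. So this is an exact equilibrium of semi-strategic experts, and it selects quality $1$ when $100$ is available. Expert 2 lets a bad proposal win in order to collect the reward for having rejected it.

We show that this behaviour is the only obstacle to the factor $2$. All numbered references to \cite{ABLM} are to its arXiv version of May 2022.

\subsection{Our Contributions}

We work in the model of \cite{ABLM}, with non-degenerate parameters and ties broken in a fixed order (Section~\ref{sec:prelim}).
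\begin{itemize}
\item In Section~\ref{sec:av} we prove that, under the bound on external rewards of \cite{ABLM}, every semi-strategic profile with winner $j$ satisfies
\[
\Qual[\ell]\le 2\,\Qual[j]+w(I_{j\ell})\qquad\text{for all proposals }\ell .
\]
The set $I_{j\ell}$ consists of the experts who consider $j$ bad and $\ell$ good, yet prefer $j$ to win. The proof takes three short paragraphs and does not use the equilibrium condition. One instance shows that the inequality is tight and that the last term cannot be dropped.
\item In Section~\ref{sec:change} we replace the reward for a correct rejection by a flat payment. The Price of Anarchy is then exactly $2$, provided that experts have no external rewards on proposals they consider bad. If arbitrarily small rewards of this kind are allowed, every deterministic mechanism with approval ballots that keeps honest voting an approximate equilibrium has unbounded Price of Anarchy.
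\end{itemize}

\subsection{Related Work}

The closest work is \cite{ABLM} itself, and we know of no other proof or correction of its main theorem. That proof rests on an analysis of five kinds of deviation \cite[Theorem~3.2]{ABLM}, then splits the experts into four classes and derives a contradiction. The error is in its Case~2b, which claims that an expert who considers the optimum good and the winner bad approves the optimum. We keep two ideas from \cite{ABLM}: an honest vote guarantees a minimum payment, and the supporters of the winner are counted twice. We replace the analysis of deviations and the partition by a single observation about correcting one vote.

That observation comes from the literature on partially honest agents \cite{DS} and truth-biased voters, where a voter who lies must be pivotal. See Obraztsova et al.~\cite{OMT} and Elkind et al.~\cite[Proposition~2]{EMOS} for its use in plurality elections.

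It is known that an expert who is scored only on the chosen action may want to steer the choice; see Othman and Sandholm \cite{OS} and Chen and Kash \cite{CK}. Our counterexample is a case of this effect. Our flat payment is in the spirit of Oesterheld and Conitzer \cite{OC}, who tie an expert's reward to the principal's payoff. Experts with outside interests are studied by Boutilier \cite{B} and by W\"uthrich et al.~\cite{WYP}, who prove an impossibility result in a different model. No result from these papers is used in our proofs.

\section{Preliminaries}\label{sec:prelim}

There are finitely many experts $i$ and proposals $j$. Expert $i$ has weight $w_i>0$, and $w(X)$ denotes the total weight of a set $X$. She believes that $j$ succeeds with probability $p_{ij}$, and she receives an external reward $g_{ij}\ge0$ if $j$ is implemented and succeeds. As in \cite{ABLM}, all rewards are measured per unit of her weight.

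Given a threshold $T$, we say that $i$ \emph{supports} $j$ if $p_{ij}\ge T$. The \emph{quality} $\Qual[j]$ is the total weight of the supporters of $j$, and $\opt=\max_j\Qual[j]$.

In a profile $\rr$, expert $i$ approves $j$ ($r_{ij}=1$) or rejects it ($r_{ij}=0$). This vote is \emph{honest} if she approves $j$ exactly when she supports it, and is a \emph{lie} otherwise. A mechanism selects a winner $j$ from the votes and weights, observes whether $j$ succeeds, and makes payments. The utility $u_i(\rr)$ is $p_{ij}g_{ij}$ plus the expected payment under $i$'s own belief.

\begin{definition}[Semi-strategic Profile]
A profile is \emph{semi-strategic} if correcting any single lie, with all other votes fixed, strictly lowers the utility of the expert who told it.\footnote{Definition~2.2 of \cite{ABLM} is worded as a condition on all mechanisms and profiles, which a constant mechanism would violate. It is applied there as the restriction on profiles given here; see the proofs of Proposition~3.6 and Theorems~3.8 and~3.9.}
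\end{definition}

For $\alpha\ge1$, a profile $\rr$ is an \emph{$\alpha$-PNE} if no expert $i$ can obtain more than $\alpha\, u_i(\rr)$ by changing her ballot. It is an \emph{exact} PNE if $\alpha=1$. The \emph{Price of Anarchy} on a class of instances is the supremum of $\opt/\Qual[\text{winner}]$ over these instances and their semi-strategic $\alpha$-PNE. We read $0/0$ as $1$, and any other division by $0$ as $\infty$.

\section{Approval Voting}\label{sec:av}

Let $\Score[j]$ be the total weight of the experts who approve $j$. The mechanism $\mav$ selects a proposal of highest score, breaking ties in a fixed order. An expert who approves the winner receives $a$ if it succeeds and pays $s$ if it fails. An expert who rejects it receives $a'$ if it fails and nothing otherwise. The parameters are tuned as in \cite[Theorem~3.8]{ABLM}:
\[
m:=(1-T)\,a'=Ta-(1-T)\,s,\qquad a=(1+\eps)\,m .
\]
We assume that they are \emph{non-degenerate}, meaning $0<T<1$, $a'>0$ and $\eps>0$. Then $a+s=\eps a'>0$, and both $a$ and $a'$ exceed $m$. An expert with belief $p$ about the winner expects the payment
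\begin{equation}\label{eq:pay}
m+(a+s)(p-T)\ \text{ if she approves it,}\qquad m+a'(T-p)\ \text{ if she rejects it.}
\end{equation}

The remaining hypothesis of \cite[Theorem~3.8]{ABLM} is that each $p_{ij}<T$ lies strictly below the minimum of $T(a+s)/(a+s+g_{ij})$ and $(m+a)/(a+s+g_{ij})$. We only need the weaker condition
\begin{equation}\label{eq:C}\tag{C}
p_{ij}\,(a+s+g_{ij})\le T\,(a+s)\qquad\text{whenever }p_{ij}<T,
\end{equation}
which is automatic when $g_{ij}=0$.

Let $v_{ij}$ be the utility of $i$ when $j$ wins and her vote on $j$ is honest. By \eqref{eq:pay}, an honest vote on the winner is paid at least $m$ and a lie on it at most $m$. This gives the first of the two facts below, and the second is \eqref{eq:C} rearranged.
\begin{itemize}
\item[(F1)] We have $v_{ij}\ge m$, and whenever $j$ wins the utility of $i$ is at most $v_{ij}$.
\item[(F2)] Under \eqref{eq:C}, an expert who approves the winner without supporting it has utility at most $m$.
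\end{itemize}

\subsection{Approximate Equilibria of $\mav$}

The existence result \cite[Theorem~3.7]{ABLM} is not affected by the counterexample. We recall its argument for completeness.

\begin{proposition}\label{prop:exist}
If $a\ge a'$ and $g_{ij}\le\delta a$ for all $i,j$, then the honest profile is a semi-strategic $(1+\eps)(1+\delta)$-PNE, and it selects a proposal of optimal quality.
\end{proposition}
\begin{proof}
By (F1), an honest expert obtains at least $m$, and no ballot gives her more than $\max_j v_{ij}\le a+\delta a=(1+\eps)(1+\delta)m$. The honest profile contains no lies, so it is semi-strategic and has $\Score=\Qual$.
\end{proof}

\subsection{Price of Anarchy of $\mav$}

\begin{definition}[Aligned Instance]
For proposals $j$ and $\ell$, let
\[
I_{j\ell}=\{\,i:\ p_{ij}<T\le p_{i\ell}\ \text{ and }\ v_{ij}>v_{i\ell}\,\}.
\]
An instance is \emph{aligned} if all these sets are empty. That is, no expert strictly prefers a proposal she does not support to one she does.
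\end{definition}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:C}, and let $\rr$ be a semi-strategic profile of $\mav$ with winner $j$. Then every proposal $\ell$ satisfies
\[
\Qual[\ell]\le 2\,\Qual[j]+w(I_{j\ell}).
\]
\end{theorem}
\begin{proof}
Correcting a lie must change the winner, since otherwise, by (F1), it would not hurt the liar. A correction moves only one score, so it must either lower $j$ or lift a loser to first place. Hence a lie of expert $i$ is either an approval of $j$, or a rejection of some $h\ne j$ that wins once she approves it. In the second case,
\begin{equation}\label{eq:key}
m\le v_{ih}<u_i(\rr)\le v_{ij}.
\end{equation}

Suppose that $i$ lies by approving $j$. Then $u_i(\rr)\le m$ by (F2), so by \eqref{eq:key} this is her only lie. Correcting it makes her whole ballot honest and gives her at least $m$, whichever proposal wins. This is not a loss, a contradiction. Thus only supporters of $j$ approve it, and $\Score[\ell]\le\Score[j]\le\Qual[j]$.

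Finally, a supporter of $\ell$ approves $\ell$, or supports $j$, or else belongs to $I_{j\ell}$ by \eqref{eq:key} with $h=\ell$. Therefore
\[
\Qual[\ell]\le\Score[\ell]+\Qual[j]+w(I_{j\ell})\le 2\,\Qual[j]+w(I_{j\ell}).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:two}
On aligned instances that satisfy \eqref{eq:C}, the Price of Anarchy of $\mav$ is at most $2$, for every $\alpha\ge1$.
\end{corollary}

The next theorem refutes \cite[Theorem~3.8]{ABLM} for all non-degenerate parameters, and shows that our bounds are tight. Its first expert is borrowed from the lower bound in \cite[Theorem~3.9]{ABLM}.

\begin{theorem}\label{thm:lower}
For every $W>0$ there is an instance without external rewards, satisfying the hypotheses of \cite[Theorem~3.8]{ABLM}, in which $\opt=2+W$ and a semi-strategic exact PNE of $\mav$ selects quality $1$. If $a\ge a'$, it attains equality in Theorem~\ref{thm:main}, and there is also an aligned instance without external rewards with ratio exactly $2$.
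\end{theorem}
\begin{proof}
Take two proposals, with ties going to proposal 1, and three experts:
\begin{center}
\begin{tabular}{c|c|c|c|c}
$i$ & $w_i$ & $(p_{i1},p_{i2})$ & $(v_{i1},v_{i2})$ & $(r_{i1},r_{i2})$\\ \hline
1 & $1$ & $(1,T)$ & $(a,m)$ & $(1,0)$\\
2 & $1$ & $(0,1)$ & $(a',a)$ & $(0,1)$\\
3 & $W$ & $(0,T)$ & $(a',m)$ & $(0,0)$
\end{tabular}
\end{center}
Every belief below $T$ equals $0$, so the hypotheses hold. Proposal 1 wins, while $\Qual[1]=1$ and $\Qual[2]=2+W$. Everyone votes honestly on the winner, so expert $i$ obtains $v_{i1}$.

Experts 1 and 3 have $v_{i1}>v_{i2}$, so by (F1) they cannot do better. Each tells one lie, and correcting it elects proposal 2 and strictly lowers her utility. Expert 2 is honest and has no ballot that elects proposal 2, so she cannot do better either. The profile is thus a semi-strategic exact PNE.

If $a\ge a'$, then $I_{12}=\{3\}$, which gives equality in Theorem~\ref{thm:main}. Deleting expert 3 then leaves an aligned instance, with a semi-strategic exact PNE of ratio $2$.
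\end{proof}

The proof uses nothing about expert 3 except that she belongs to $I_{12}$. So any beliefs and rewards on two proposals that violate alignment can be used to make the ratio unbounded. The failure does not depend on ties, since for $W>1$ we may delete expert 2. Nor does it depend on unequal weights, since for integer $W$ we may split expert 3 into $W$ experts of weight $1$.

\begin{remark}
Any deterministic tie-breaking rule is allowed in \cite{ABLM}, but Corollary~\ref{cor:two} does not extend to all of them. Take a rule that picks proposal 1 from the tie $\{1,2,3\}$ and never from a two-way tie. There are four proposals and no external rewards. An expert of weight $2$ has beliefs $(T-\eta,T-2\eta,T-2\eta,T-2\eta)$ and approves the first three. An expert of weight $1$ has beliefs $(T-\eta,T-\eta,T-\eta,1)$ and is honest. Correcting any lie elects proposal 2 or 3, which the liar still approves, and lowers her utility. As $\eta\to0$, both utilities tend to $m$, as does the liar's best possible utility. For small $\eta$, the instance is aligned and the honest expert, who has at least $m$, cannot exceed $a$. The profile is then a semi-strategic $(1+\eps)$-PNE whose winner has quality $0$, while $\opt=1$.
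\end{remark}

\section{Changing the Mechanism}\label{sec:change}

Without external rewards, alignment fails only because a rejection can be worth more than $m$. This suggests the mechanism $\mflat$, which differs from $\mav$ in one respect: an expert who rejects the winner is paid $m$, whether or not the winner succeeds.

\begin{corollary}\label{cor:flat}
On instances where $g_{ij}=0$ whenever $p_{ij}<T$, the Price of Anarchy of $\mflat$ is exactly $2$, for every $\alpha\ge1$. If all $g_{ij}\le\delta a$, its honest profile is a $(1+\eps)(1+\delta)$-PNE.
\end{corollary}
\begin{proof}
Facts (F1) and (F2) hold for $\mflat$, and the proof of Theorem~\ref{thm:main} uses nothing else about the payments. If $p_{ij}<T$, then $g_{ij}=0$ gives both \eqref{eq:C} and $v_{ij}=m$. So the instance is aligned and the ratio is at most $2$. Experts 1 and 2 in the proof of Theorem~\ref{thm:lower} attain it, by the same argument. The last claim follows as in Proposition~\ref{prop:exist}, because $v_{ij}\le a+\delta a$.
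\end{proof}

One might hope that another mechanism achieves a constant ratio under \eqref{eq:C} alone. We rule this out for deterministic mechanisms that keep honest voting an approximate equilibrium, using the standard comparison of two types of one agent. Below, the selection may depend arbitrarily on the ballots and weights, and the payments may also depend on whether the winner succeeds. Selecting no proposal is allowed and has quality $0$.

\begin{theorem}\label{thm:imp}
Fix $\delta>0$ and $\alpha\ge1$, and consider the instances that satisfy \eqref{eq:C} and have all $g_{ij}\le\delta a$. If the honest profile of a deterministic mechanism is an $\alpha$-PNE in each of them, then its Price of Anarchy on them is unbounded.
\end{theorem}
\begin{proof}
Take two proposals. Expert 1 has weight $1$, beliefs $(1,0)$ and no external rewards. Expert 2 has weight $W>1$ and one of two types:
\begin{itemize}
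\item type $A$ has beliefs $(T/2,\,T)$ and external rewards $(\gamma,0)$, where $\gamma=\min\{\delta a,\,a+s\}>0$;
\item type $B$ has beliefs $(T/2,\,T-\eta)$ and no external rewards, where $0<\eta<T$.
\end{itemize}
Both instances are in the class, and their qualities are $(1,W)$ and $(1,0)$. Their honest profiles $\rr^A$ and $\rr^B$ differ only in the vote $r_{22}$. We may assume that $\rr^A$ elects proposal 2 and $\rr^B$ elects proposal 1, as otherwise an honest profile already has ratio at least $W$.

At $\rr^B$, both types expect the same payment $P$. At $\rr^A$, the expected payment is an affine function $Q$ of $p_{22}$. If $P+\gamma T/2>Q(T)$, then type $A$ strictly gains by moving to $\rr^B$. Otherwise $Q(T)>P$, so $Q(T-\eta)>P$ for small $\eta$, and type $B$ strictly gains by moving to $\rr^A$.

In either case the new profile has a single, strictly profitable lie, so it is semi-strategic. It is also an $\alpha$-PNE. Indeed, expert 2 has the same options as in her honest profile and a higher utility, while expert 1 is in the same position as in the honest profile of the other instance. The ratio is $W$ or $\infty$, and $W$ was arbitrary.
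\end{proof}

\section{Conclusions and Open Problems}

The factor $2$ claimed in \cite{ABLM} does not hold under its original hypotheses. With ties broken in a fixed order, it does hold once no expert prefers a proposal she considers bad to one she considers good, and it then follows from the fact that liars are pivotal. The Price of Stability bound for the repeated game \cite[Section~4]{ABLM} is derived there from the faulty theorem, but does not need it: whenever honest voting is an approximate equilibrium, that equilibrium selects an optimal proposal in every round. We leave two questions open.
\begin{itemize}
\item Can a randomised mechanism, or one with richer ballots, have both approximate equilibria and a constant Price of Anarchy under \eqref{eq:C} alone?
\item On the instances of Corollary~\ref{cor:flat}, is there a mechanism with exact semi-strategic equilibria and Price of Anarchy below $2$?
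\end{itemize}

\end{document}
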